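# Thermal brachistochrone for Brownian particles in a rotating harmonic trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an overdamped oscillator with $d$ different elastic constants, the fastest thermal connection between two equilibrium states needs $d$ bangs of the bath temperature. Its duration jumps with $d$, however weak the anisotropy. We ask how much of this price remains if the trap can be turned, with its elastic constants unchanged. Both equilibrium temperatures are assumed to lie strictly between the bounds of the thermostat. In the limit of arbitrarily fast turning, we prove that the optimal protocol has one bang for cooling and two for heating, for every anisotropic trap in every dimension. As the anisotropy vanishes, the minimum time tends to the one-dimensional value for cooling and to the two-dimensional value for heating. For a thermostat ranging from zero to infinity, we find the minimum time of every trap in closed form. Finally, take finite heating power, fixed $d$, and distinct elastic constants with splittings proportional to $\epsilon\to0$. If the angular velocity is bounded by $\epsilon^\beta$, with $2\beta>0$ not an integer, the minimum time tends to that of a fixed, almost isotropic trap of dimension $\min(d,\lceil2\beta\rceil+1)$.

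## 1 Introduction

A shortcut takes a system exactly to a target state that free relaxation would only approach asymptotically. The idea arose in quantum mechanics [1] and is now widely used in stochastic thermodynamics [2]. For colloidal particles, the bath temperature is one of the available controls, because it can be effectively raised with a random electric field [3].

The temperature protocol that joins two equilibrium states in the least time is the thermal brachistochrone. For a harmonic trap it was considered by Prados [4] and analysed in detail by Patrón, Prados and Plata [5]. They found that the protocol has one bang for each different elastic constant. As a result, an almost isotropic trap is slower by a finite amount than an isotropic one, and the excess grows with the dimension. They interpreted this as an unavoidable price for adding dimensions.

That analysis keeps fixed both the elastic constants and the principal axes. However, the equilibrium free energy depends only on the former. Moreover, the transverse anisotropy of optical tweezers is tied to the polarisation of the beam [6,7], which can be rotated. It is therefore natural to ask which part of the price is due to the anisotropy itself, and which part to holding it still.

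Several related problems have been studied. The brachistochrone of the Brownian gyrator was obtained at fixed temperatures, with variable stiffnesses along fixed axes [8]. Fast rotations of a two-dimensional trap have been designed for a particle without a bath [9]. Solenoidal forces are known to improve the asymptotic relaxation rate to a Gaussian [10,11]. The closest work is that of Sabbagh and Georgiou [12], who steer a covariance matrix with a gain of prescribed spectrum and derive majorisation conditions for reachability. Their equation is noiseless, and corresponds to the zero-temperature stages of our problem. To our knowledge, the joint optimisation of temperature and orientation has not been considered.

In this work, we show that sufficiently fast turning removes the whole price for cooling an almost isotropic trap. For heating, the step from one to two dimensions survives and all later steps disappear. Both facts follow from a structure theorem that holds for any anisotropy. For finite heating power and distinct, almost equal elastic constants, we also determine the order of magnitude of the angular velocity needed to remove each step.

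The paper is organised as follows. Section 2 introduces the model and reduces it to the principal variances. Section 3 treats unrestricted turning with general temperature bounds, and Sec. 4 gives explicit solutions for an ideal thermostat. Limited angular velocity is the subject of Sec. 5. Conclusions are drawn in Sec. 6, and three technical proofs are given in the appendices.

## 2 The model

Let $K=\operatorname{diag}(k_1,\dots,k_d)$, with $0<k_1\le\dots\le k_d$ and $k_1<k_d$, and let $\bar k$ be the mean of the $k_i$. The stiffness matrix at time $t$ is $K(t)=R(t)KR(t)^{\mathsf T}$, with $R(t)\in SO(d)$ and $R(0)=I$. In units where the friction coefficient, Boltzmann's constant and the initial temperature equal one, the Langevin equation is
$$\dot{\mathbf x}=-K(t)\mathbf x+\sqrt{2T(t)}\,\boldsymbol\eta(t),$$
with $\boldsymbol\eta$ a unit white noise. The distribution remains a centred Gaussian, whose covariance obeys
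$$\dot\Sigma=-K(t)\Sigma-\Sigma K(t)+2T(t)I,\qquad \Sigma(0)=K^{-1}.\tag{1}$$

A *connection* of duration $t_f$ is a protocol $(T,R)$ with $\Sigma(t_f)=T_fK(t_f)^{-1}$. The particle is then in equilibrium at temperature $T_f\ne1$ in the trap, whose final orientation is free. We require $T_{\min}\le T(t)\le T_{\max}$ and assume throughout that
$$0\le T_{\min}<\min(1,T_f),\qquad \max(1,T_f)<T_{\max}\le\infty .$$
If $T_{\max}=\infty$, the temperature is an integrable function plus finitely many instantaneous kicks $\Sigma\to\Sigma+\alpha I$ with $\alpha\ge0$, as in Ref. [5].

Until Sec. 5, $R$ is any piecewise Lipschitz function, with finitely many sudden turns. We denote by $t_{\rm rot}$ the infimum of the connection times.

When $R$ is Lipschitz, we also use the frame of the trap. The covariance $S=R^{\mathsf T}\Sigma R$ and the antisymmetric angular velocity $W=R^{\mathsf T}\dot R$ satisfy
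$$\dot S=-(K+W)S-S(K+W)^{\mathsf T}+2TI,\tag{2}$$
and a connection leads from $S=K^{-1}$ to $S=T_fK^{-1}$.

### 2.1 Reduced dynamics

Let $\mathcal P$ be the convex hull of the permutations of $\mathbf k=(k_1,\dots,k_d)$. We need two classical facts [13]. By Schur's theorem, the diagonal of $K$ in any orthonormal basis belongs to $\mathcal P$. By Rado's theorem, $\boldsymbol\kappa\in\mathcal P$ if and only if
$$\sum_{i\in X}\kappa_i\ge k_1+\dots+k_{|X|}\quad\text{for all }X\subset\{1,\dots,d\},\tag{3}$$
with equality for the full set.

The *reduced system* is
$$\dot z_i=-2\kappa_i(t)z_i+2T(t),\qquad z_i(0)=1/k_i,\tag{4}$$
with a measurable control $\boldsymbol\kappa(t)\in\mathcal P$. A *reduced connection* is a trajectory ending at $z_i^*=T_f/k_i$. Explicitly,
$$k_iz_i(t)=e^{-2\int_0^t\kappa_i}+2k_i\int_0^t ds\,T(s)\,e^{-2\int_s^t\kappa_i}.\tag{5}$$

**Lemma 1.** *Every connection gives a reduced connection with the same duration and temperature protocol. Conversely, given a reduced connection of duration $t$ and any $\eta>0$, there is a connection of duration at most $t+\eta$ with the same temperature on $[0,t]$. It uses only finitely many permutations of the axes and restores the initial orientation.*

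The proof is in Appendix A. Thus $t_{\rm rot}$ is the infimum of the reduced connection times, and the interior points of $\mathcal P$ can be thought of as rapid alternations between orientations. Eliminating fast rotations in this way is a technique borrowed from quantum control [14,15].

### 2.2 The fixed trap

Following Ref. [5], we associate with a temperature protocol of duration $t$ the function
$$\varphi(k)=e^{-2kt}+2k\int_0^t ds\,T(s)\,e^{-2k(t-s)}.\tag{6}$$
This is the final temperature of a mode of constant stiffness $k$. A fixed trap reaches the target when $\varphi(k_i)=T_f$ for all $i$, and we call its minimum time $t_{\rm fix}(k_1,\dots,k_d)$.

When $m$ distinct constants tend to one, $t_{\rm fix}$ tends to the *almost degenerate time* $t^{(m)}$ of Ref. [5]. It is the least duration compatible with
$$\varphi(1)=T_f,\qquad \varphi^{(n)}(1)=0,\quad 1\le n\le m-1 .\tag{7}$$
The price of dimension is the chain of inequalities $t^{(1)}<t^{(2)}<t^{(3)}<\cdots$.

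Consider in particular a bang at $T_{\max}$ of length $\tau_1$, followed by a bang at $T_{\min}$ of length $\tau_2$. Then
$$\varphi(k)=T_{\min}+e^{-2k\tau_2}f(k),\qquad f(k)=T_{\max}-T_{\min}-(T_{\max}-1)e^{-2k\tau_1}.\tag{8}$$
If $T_{\max}=\infty$, the first bang is a kick, $\tau_1=0$ and $f(k)=1-T_{\min}+\alpha k$. In both cases $f$ is positive and concave. Hence *$\ln(\varphi-T_{\min})$ is concave in $k$* for these protocols.

## 3 Optimal protocols for general temperature bounds

### 3.1 Number of bangs

We first define a candidate protocol $T^t$ for each duration $t\ge t_1$.

- For cooling, $T_f<1$, set $t_1=0$ and $T^t\equiv T_{\min}$.
- For heating, $T_f>1$, let $t_1=t_{\rm fix}(k_1)$ be the time in which the softest mode reaches $T_f$ at full power. Let $T^t$ be the two-bang protocol (8) of total duration $t$ for which $\varphi(k_1)=T_f$.

In the second case, $\varphi(k_1)$ increases strictly with $\tau_1$, or with $\alpha$, at fixed $t$. Therefore $T^t$ exists, is unique and depends continuously on $t$.

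We call a time $t\ge t_1$ *sufficient* if, under $T^t$, some control $\boldsymbol\kappa$ achieves
$$z_i(t)\le z_i^*,\qquad i=1,\dots,d.\tag{9}$$
The next theorem says that turning allows us to replace the $d$ final equalities by these inequalities.

**Theorem 1.** *Under the assumptions of Sec. 2, $t_{\rm rot}$ is the least sufficient time. A reduced connection of this duration exists, and every such connection has the temperature protocol $T^{t_{\rm rot}}$. Thus the optimal temperature has one bang for cooling and two bangs for heating, in every dimension.*

*Proof. Step 1: the duration $t$ of any reduced connection $(T,\boldsymbol\kappa)$ is sufficient. If $T\ne T^t$, at least one inequality in (9) can be made strict.*

We keep $\boldsymbol\kappa$ and replace $T$ by $T^t$. For cooling, the claim is immediate from Eq. (5).

For heating, $\kappa_1\ge k_1$ shows that the original protocol has $\varphi(k_1)\ge k_1z_1(t)=T_f$. Hence $t\ge t_1$, and the signed measure
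$$d\nu(s)=2\,[T(s)-T^t(s)]\,e^{-2k_1(t-s)}\,ds$$
has nonnegative total mass. It is nonpositive before the switching time $\tau_1$ of $T^t$, and nonnegative after it. The functions
$$g_i(s)=\exp\Big[-2\int_s^t(\kappa_i-k_1)\Big]$$
are positive and nondecreasing. By Eq. (5), the replacement lowers $z_i(t)$ by
$$\int g_i\,d\nu=\int[g_i(s)-g_i(\tau_1)]\,d\nu(s)+g_i(\tau_1)\int d\nu ,$$
and both terms are nonnegative. Since $\sum_i(\kappa_i-k_1)=d(\bar k-k_1)>0$, the function $\sum_ig_i$ is strictly increasing. All these terms can therefore vanish only if $\nu=0$.

*Step 2: there is a least sufficient time $t_*$, and $t_*>t_1$.*

Connections exist already for the fixed trap (Appendix A), so sufficient times exist by Step 1. They form a closed set, because the controls $\boldsymbol\kappa$ are weakly compact and Eq. (5) is weakly continuous in them.

The time $t_1$ is not sufficient. This is clear for cooling. For heating, $T^{t_1}$ has only its first bang, so $k_dz_d(t_1)\ge\varphi(k_d)>\varphi(k_1)=T_f$.

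*Step 3: at $t=t_*$, every control satisfying (9) satisfies it with $d$ equalities.*

Among these controls, choose one for which $J=\{i:z_i(t_*)=z_i^*\}$ has the fewest elements. The set $J$ is not empty, since otherwise a slightly shorter time would be sufficient. Suppose that its complement $J^c$ has $n\ge1$ elements.

At a given instant, call a set $X$ *saturated* if (3) is an equality. The right side of (3) is a convex function of $|X|$. Adding the inequalities for $X\cup Y$ and $X\cap Y$ then shows that both sets are saturated whenever $X$ and $Y$ are.

Fix $i\in J$ and $j\notin J$. For almost every instant, some saturated set $X_{ij}$ contains $j$ but not $i$. Otherwise, on a set of times of positive measure, we could transfer a small amount from $\kappa_j$ to $\kappa_i$ without violating (3). This would lower $z_i(t_*)$, preserve $z_j(t_*)<z_j^*$ and leave the other variances unchanged, contrary to the minimality of $J$.

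It follows that $J^c=\bigcup_{j\notin J}\bigcap_{i\in J}X_{ij}$ is saturated almost always. Applying (3) to $J^c\setminus\{j\}$ and to $J^c\cup\{i\}$ gives
$$\kappa_j\le k_n\le k_{n+1}\le\kappa_i,\qquad j\notin J,\ i\in J .$$
Now take $j=\max J^c\ge n$ and $i=\min J\le n+1$, so that $k_j\ge k_n$ and $k_i\le k_{n+1}$. The right side of Eq. (5) is nondecreasing in $k_i$ and decreasing in $\kappa_i$. Therefore
$$\varphi(k_n)\le k_jz_j(t_*)<T_f=k_iz_i(t_*)\le\varphi(k_{n+1}).$$
For cooling this is impossible, because $\varphi$ decreases with $k$. For heating, $\varphi(k_1)=T_f\le\varphi(k_{n+1})$ and the concavity of $\ln(\varphi-T_{\min})$ imply $\varphi(k_n)\ge T_f$, again a contradiction. Hence $J^c$ is empty.

Step 3 provides a reduced connection of duration $t_*$, and Step 1 excludes shorter ones. Together, the two steps also exclude any other temperature protocol at $t_*$. Lemma 1 gives $t_{\rm rot}=t_*$. ∎

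### 3.2 What remains of the price

**Corollary 1.** *For cooling,*
$$\frac1{2k_d}\ln\frac{1-T_{\min}}{T_f-T_{\min}}\le t_{\rm rot}\le\frac1{2\bar k}\ln\frac{1-T_{\min}}{T_f-T_{\min}}.\tag{10}$$
*For heating, if $k_+$ is the smallest elastic constant larger than $k_1$,*
$$t_{\rm fix}(k_1,k_d)\le t_{\rm rot}\le t_{\rm fix}(k_1,k_+)\le t^{(2)}/k_1 .\tag{11}$$
*In particular, for $k_1=1$ and $k_d\to1$, uniformly in $d\ge2$,*
$$t_{\rm rot}\to t^{(1)}\ \text{for cooling},\qquad t_{\rm rot}\to t^{(2)}\ \text{for heating}.\tag{12}$$

*Proof.* Since $\kappa_d\le k_d$, the optimal protocol satisfies $\varphi(k_d)\le T_f$. For cooling, this is the lower bound in (10). For the upper bound, take $T\equiv T_{\min}$ and
$$\vartheta(t)=T_{\min}+(1-T_{\min})e^{-2\bar kt},\qquad \kappa_i=\frac{T_{\min}}{\vartheta}\,k_i+\Big(1-\frac{T_{\min}}{\vartheta}\Big)\bar k .\tag{13}$$
This control lies in $\mathcal P$, and $z_i=\vartheta/k_i$ solves Eq. (4).

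For heating and $k>k_1$, we claim that $t_{\rm fix}(k_1,k)$ is the least $t$ for which $T^t$ gives $\varphi(k)\le T_f$. Indeed, Step 1 with constant stiffnesses shows that the duration of any two-mode connection has this property. At the least such $t$, equality holds by continuity, so $T^t$ is itself a two-mode connection. The claim gives the lower bound in (11).

At $t=t_{\rm fix}(k_1,k)$ we have $\varphi(k_1)=\varphi(k)=T_f$, so concavity gives $\varphi(k')\le T_f$ for all $k'\ge k$. With $k=k_+$ and $\boldsymbol\kappa\equiv\mathbf k$, this shows that $t_{\rm fix}(k_1,k_+)$ is sufficient. It also shows that $t_{\rm fix}(k_1,k)$ is nonincreasing in $k$, and hence at most its limit $t^{(2)}/k_1$ as $k\to k_1$. ∎

Equation (13) explains the asymmetry between cooling and heating. In a colder bath, the stiff modes run ahead of the soft ones, and sharing the stiffness among them keeps them all at one temperature. In a hotter bath, the same formula would give $k_i$ a weight $T/\vartheta>1$. That requires more anisotropy than the trap has, and no rotation can supply it. For $d=2$, Eq. (11) shows that turning does not accelerate heating at all.

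## 4 Optimal protocols for an ideal thermostat

We now set $T_{\min}=0$ and $T_{\max}=\infty$, and choose the unit of time so that $k_1=1$.

**Theorem 2.** *For this thermostat, the minimum cooling time is*
$$t_{\rm rot}=-\frac{\ln T_f}{2\bar k},\tag{14}$$
*and it is attained by a rotation with constant angular velocity. The minimum heating time is*
$$t_{\rm rot}=\frac{\sum_i\ln\left[(1+\alpha k_i)/(1+\alpha)\right]}{2\sum_i(k_i-1)},\tag{15}$$
*where $\alpha$ is the unique positive root of*
$$\sum_i\left[k_i\ln(1+\alpha)-\ln(1+\alpha k_i)\right]=\ln T_f\,\sum_i(k_i-1).\tag{16}$$
*It is attained by a kick $\alpha$, followed by at most $d$ successive orientations at zero temperature.*

### 4.1 Cooling

By Theorem 1, $T\equiv0$. The product $\prod_iz_i$ then decays as $e^{-2d\bar kt}$ for any $\boldsymbol\kappa$, which gives Eq. (14). By Eq. (2), a constant $W$ attains this time if
$$e^{-t_{\rm rot}(K_0+W)}=I,\qquad K_0=K-\bar kI .$$

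As in Ref. [10], choose an orthonormal basis in which the traceless matrix $K_0$ has zero diagonal. Group the basis vectors in pairs, leaving one alone if $d$ is odd. Let $W$ equal $K_0$ in the blocks above the diagonal and $-K_0$ in those below it. In the $j$-th $2\times2$ diagonal block, set
$$(K_0)_{jj}=\begin{pmatrix}0&b_j\\b_j&0\end{pmatrix},\qquad W_{jj}=\begin{pmatrix}0&w_j\\-w_j&0\end{pmatrix},\qquad w_j^2=b_j^2+\Big(\frac{2\pi j}{t_{\rm rot}}\Big)^2 .$$
Then $K_0+W$ is block triangular. Its eigenvalues are $\pm2\pi\mathrm i\,j/t_{\rm rot}$, together with zero for odd $d$. They are distinct, so the exponential is the identity.

For example, halving the temperature in a fixed, almost spherical three-dimensional trap takes $t^{(3)}\simeq1.59$, by the formula in Ref. [5]. A uniformly spinning trap takes $t^{(1)}\simeq0.35$.

### 4.2 Heating

By Theorem 1, the optimal protocol is a kick $\alpha>0$ followed by $T=0$ during a time $t$. The condition $\varphi(k_1)=T_f$ and the decay of $\prod_iz_i$ give
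$$(1+\alpha)e^{-2t}=T_f,\qquad e^{-2d\bar kt}\prod_i(1+\alpha k_i)=T_f^{\,d}.$$
These relations are equivalent to Eqs. (15) and (16). The left side of Eq. (16) vanishes at $\alpha=0$ and diverges as $\alpha\to\infty$. Its derivative, $\sum_ik_i[(1+\alpha)^{-1}-(1+\alpha k_i)^{-1}]$, is positive, so the root is unique.

After the kick, the final state depends on $\boldsymbol\kappa$ only through its time average. By Carathéodory's theorem, this average is a convex combination of at most $d$ vertices of $\mathcal P$. We apply these permutations for the corresponding fractions of the time, a device also used in Ref. [12]. This completes the proof of Theorem 2. ∎

As $T_f\to\infty$, the time (15) increases to
$$t_{\rm rot}^{asy}=\frac{\sum_i\ln k_i}{2\sum_i(k_i-1)}<\frac12 .$$
Table 1 compares its almost degenerate limit with that of the fixed trap.

**Table 1.** Heating time for $T_f\to\infty$, for an almost degenerate trap and an ideal thermostat.

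| Dimension $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Fixed trap [5] | 1/2 | 1 | 1.707 | 2.366 | 3.145 |
| Rotating trap | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

## 5 Limited angular velocity

We now ask how fast the trap must turn. In this section $T_{\max}$ is finite, $d\ge2$ is fixed, and
$$K=I+\epsilon A,\qquad A=\operatorname{diag}(\mathbf a),\qquad a_1<\dots<a_d,\qquad \sum_ia_i=0 .$$
Let $t_\Omega(\epsilon)$ be the infimum of the connection times over Lipschitz rotations with $\|W\|\le\Omega$, where $\Omega$ may depend on $\epsilon$. Constants below may depend on $\mathbf a$ and on the temperatures, but not on $\epsilon$.

**Theorem 3.** *Under these assumptions, the following statements hold as $\epsilon\to0^+$, for $2\le m\le d$.*

*(a) If $\Omega=o(\epsilon^{(m-2)/2})$, then $\liminf t_\Omega\ge t^{(m)}$.*

*(b) There is a constant $C$ such that $\Omega\ge C\epsilon^{(m-1)/2}$ implies $\limsup t_\Omega\le t^{(m)}$. For $m=d$, one may take $C=0$.*

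*(c) For cooling, there is a constant $C$ such that $\Omega\ge C$ implies $t_\Omega\to t^{(1)}$.*

*In particular, if $\Omega=\epsilon^\beta$, with $2\beta>0$ not an integer, then*
$$t_\Omega\to t^{(m)},\qquad m=\min\left(d,\lceil2\beta\rceil+1\right).\tag{17}$$

The single discontinuity of the fixed trap thus unfolds into a staircase through the times of the lower dimensions. Parts (a) and (b) are proved below, and part (c) in Appendix C.

### 5.1 Lower bound

It suffices to consider durations at most $t^{(m)}$. Let $Z$ be the solution of Eq. (2) with the same temperature and $W=0$. It is diagonal and differs from a multiple of $I$ by $O(\epsilon)$. The difference $E=S-Z$ obeys
$$\dot E=-(K+W)E-E(K+W)^{\mathsf T}+[Z,W],\qquad E(0)=0 .$$
The homogeneous evolution is a contraction, so $E=O(\epsilon\Omega)$. Moreover, $[Z,W]$ has zero diagonal. Hence $\dot E_{ii}=-2k_iE_{ii}+[E,W]_{ii}$, and $E_{ii}=O(\epsilon\Omega^2)$. Every connection therefore satisfies
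$$\varphi(k_i)-T_f=O(\epsilon\Omega^2)=o(\epsilon^{m-1}),\qquad i=1,\dots,d .$$

It follows that the divided differences of $\varphi-T_f$ at $k_1,\dots,k_{n+1}$ tend to zero for $0\le n\le m-1$. They differ by $O(\epsilon)$ from the Taylor coefficients of $\varphi-T_f$ at $k=1$.

From any sequence of connections with $\epsilon\to0$, extract a subsequence whose durations converge and whose temperatures converge weakly. The limit is an admissible protocol satisfying (7), so its duration is at least $t^{(m)}$. This proves (a).

### 5.2 From a reduced connection to a slow rotation

Let $Q(t)\in SO(d)$ be Lipschitz and equal to $I$ at both ends. Put $N=Q^{\mathsf T}KQ$, and suppose that $\kappa_i=N_{ii}$ gives a reduced connection along which the $z_i$ remain distinct. Define
$$B_{ii}=0,\qquad B_{ij}=N_{ij}\frac{z_i+z_j}{z_i-z_j},\qquad W=QBQ^{\mathsf T}-\dot QQ^{\mathsf T}.$$
Then $W$ is antisymmetric, and $S=Q\operatorname{diag}(\mathbf z)Q^{\mathsf T}$ solves Eq. (2). Indeed, after conjugation by $Q$, the diagonal part of Eq. (2) is Eq. (4), and the off-diagonal part is the definition of $B$. Integrating $\dot R=RW$ gives an exact connection.

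The off-diagonal entries of $N$ are $O(\epsilon\|Q-I\|)$. If the gaps between the $z_i$ are bounded below by a constant times $\epsilon$, then
$$\|W\|\le\|\dot Q\|+C\,\|Q-I\| .\tag{18}$$

To control the gaps, write $\boldsymbol\kappa=\mathbf 1+\epsilon\mathbf b$, where $\mathbf 1=(1,\dots,1)$ and $\mathbf b$ is the diagonal of $Q^{\mathsf T}AQ$. On bounded time intervals, $\mathbf z=\zeta\mathbf 1+\epsilon\mathbf y+O(\epsilon^2)$, where
$$\dot\zeta=-2\zeta+2T,\quad\zeta(0)=1,\qquad \dot{\mathbf y}=-2\mathbf y-2\zeta\mathbf b,\quad\mathbf y(0)=-\mathbf a .\tag{19}$$
If $b_1\le\dots\le b_d$ at all times, then $y_i-y_{i+1}\ge(a_{i+1}-a_i)e^{-2t}$, and (18) applies.

### 5.3 Upper bound

Appendix B shows that $t^{(m)}$ is attained by $m$ bangs with positive durations $\boldsymbol\tau^0$. It also shows that the first $m$ Taylor coefficients of $\varphi-T_f$ at $k=1$ form a smooth system of coordinates for $\boldsymbol\tau$ near $\boldsymbol\tau^0$.

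For $m=d$, the $d$ successive divided differences of $\varphi-T_f$ are smooth in $(\epsilon,\boldsymbol\tau)$ and reduce to these coordinates at $\epsilon=0$. The implicit function theorem then gives a fixed-trap connection with $\boldsymbol\tau\to\boldsymbol\tau^0$.

For $m<d$, we correct the remaining error with a small rotation. Fix a smooth nonzero function $\chi(t)$, with values in $[0,1]$ and compact support inside the first bang. Consider a mode that starts at $z=1/k$ and evolves with stiffness $k+h\chi^2$. Let $\Phi(k,\boldsymbol\tau,h)$ be its final value of $kz$.

By Eq. (5), $\partial_h\Phi<0$. The equation $\Phi=T_f$ thus defines a smooth function $h=H(k,\boldsymbol\tau)$ near $(1,\boldsymbol\tau^0)$. Since $\Phi=\varphi$ at $h=0$,
$$\varphi-T_f=-H\int_0^1 du\,\partial_h\Phi(k,\boldsymbol\tau,uH),$$
where the integral is smooth and nonzero. The first $m$ Taylor coefficients of $H$ at $k=1$ therefore also vanish at $\boldsymbol\tau^0$, and also form a system of coordinates.

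Given a constant $M$ and small $c$ and $\epsilon$, we may thus choose $\boldsymbol\tau$ so that the Taylor polynomial of $H$ of degree $m-1$ is $c-M\epsilon^{m-1}(k-1)$. Then
$$h_i\equiv H(k_i,\boldsymbol\tau)=c-M\epsilon^ma_i+\rho_i,\qquad|\rho_i|\le C_1\epsilon^m,$$
with $C_1$ independent of $c$ and $M$. By the intermediate value theorem, some $|c|\le C_1\epsilon^m$ gives $\sum_ih_i=0$. Put
$$u_j=\frac{h_1+\dots+h_j}{\epsilon},\qquad u_0=u_d=0 .$$
For $0<j<d$ we have $a_1+\dots+a_j<0$. A sufficiently large fixed $M$ therefore makes these $u_j$ positive, and they are $O(\epsilon^{m-1})$.

By construction, the stiffnesses with $b_i=a_i+\chi^2(u_i-u_{i-1})$ bring every mode exactly to its target. We realise them by a chain of plane rotations, as in constructive proofs of the Schur–Horn theorem [13]. Take $Q=G_1\cdots G_{d-1}$, where $G_j$ rotates the plane $(j,j+1)$ by the small angle $\theta_j$ given by
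$$\sin\theta_j=\chi\sqrt{\frac{u_j}{a_{j+1}-a_j+\chi^2u_{j-1}}}.$$
After conjugating $A$ by $G_1\cdots G_{j-1}$, its block in the plane $(j,j+1)$ is $\operatorname{diag}(a_j-\chi^2u_{j-1},\,a_{j+1})$. The next rotation transfers exactly $\chi^2u_j$ from the second entry to the first. Hence $Q^{\mathsf T}AQ$ has diagonal $\mathbf b$.

Finally, $Q=I$ at both ends, and $\|Q-I\|+\|\dot Q\|=O(\epsilon^{(m-1)/2})$. The vector $\mathbf b$ is ordered for small $\epsilon$, so (18) gives $\|W\|=O(\epsilon^{(m-1)/2})$. Since $\boldsymbol\tau\to\boldsymbol\tau^0$, this proves (b). ∎

### 5.4 Work

A fixed trap does no work, whereas a rotating one does. For bounded durations, the estimate $E=O(\epsilon\Omega)$ of Sec. 5.1 gives the mean work
$$\frac12\int dt\,\operatorname{tr}\big(\dot K(t)\Sigma\big)=\frac12\int dt\,\operatorname{tr}\big([W,K]E\big)=O(\epsilon^2\Omega^2).$$
The protocols constructed for Theorem 3 have bounded angular velocity. Their work therefore vanishes with the anisotropy, while the saving in time stays finite.

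## 6 Discussion

The price of dimension found in Ref. [5] has two parts. For an almost isotropic trap, the step from $t^{(1)}$ to $t^{(2)}$ in heating is due to the anisotropy itself, and no motion of the axes removes it. The other heating steps, and all the cooling steps, are due to holding the axes still. With arbitrarily fast turning, the number of bangs drops to one for cooling and two for heating, whatever the elastic constants.

The steps beyond the second dimension are also fragile. Under the assumptions of Theorem 3, an angular velocity of order $\sqrt\epsilon$ reduces the time from $t^{(d)}$ to $t^{(2)}$, although the total angle swept tends to zero. For $d\ge3$, no smaller order of magnitude achieves this.

Some questions remain open. For general temperature bounds, we have determined the form of the optimal temperature protocol but not the optimal sequence of orientations. We have not computed the crossovers between the plateaus of Eq. (17), nor the least angular velocity in part (c) of Theorem 3. It would also be interesting to know whether a bounded number of bangs suffices for underdamped particles, and what turning gains in the isochoric branches of Brownian heat engines.

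## Appendix A Proof of Lemma 1

Given a connection, let $z_1\ge\dots\ge z_d$ be the eigenvalues of $\Sigma$. They go from $1/k_i$ to $T_f/k_i$. A kick shifts them all by $\alpha$, and between kicks they are absolutely continuous.

At almost every time, first-order perturbation theory gives $\dot z_i=\mathbf e_i^{\mathsf T}\dot\Sigma\,\mathbf e_i$. Here $\{\mathbf e_i\}$ is an orthonormal eigenbasis of $\Sigma$ that diagonalises $\dot\Sigma$ within each eigenspace. By Eq. (1), this is Eq. (4) with $\kappa_i=\mathbf e_i^{\mathsf T}K(t)\mathbf e_i$, and Schur's theorem gives $\boldsymbol\kappa\in\mathcal P$. The control is measurable because $\kappa_i=(2T-\dot z_i)/(2z_i)$.

Conversely, each vertex of $\mathcal P$ is realised by a signed permutation matrix in $SO(d)$, under which $\Sigma$ remains diagonal. Any control $\boldsymbol\kappa$ is a weak limit of piecewise constant vertex controls. By Eq. (5), these bring $\mathbf z(t)$ arbitrarily close to $\mathbf z^*$. It remains to find a neighbourhood of $\mathbf z^*$ whose points can be steered exactly to $\mathbf z^*$ by vertex controls, within a time $\eta$.

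Use the variables $\xi_i=\ln z_i$ and set $T=T_{\min}$. At the target $\boldsymbol\xi^*$, the permutation $\pi$ produces the velocity
$$\mathbf v_\pi=-2\mathbf k_\pi+2r\mathbf k,\qquad r=T_{\min}/T_f<1,$$
where $\mathbf k_\pi$ is the permuted vector. The positive weights $c_\pi=(1-r)/d!+r\delta_{\pi,\rm id}$ give
$$\sum_\pi c_\pi\mathbf v_\pi=-2(1-r)\bar k\,\mathbf 1 .$$
The differences of the $\mathbf v_\pi$ span $\mathbf 1^\perp$, because $k_1<k_d$. Hence the $\mathbf v_\pi$ span $\mathbb R^d$.

Let $\Gamma(\mathbf s)$ be the point that is carried to $\boldsymbol\xi^*$ by applying the permutations in a fixed order for times $s_\pi$. Its differential at zero, $\mathbf s\mapsto-\sum_\pi s_\pi\mathbf v_\pi$, is onto. Restrict $\Gamma$ to a $d$-dimensional subspace that contains $\mathbf c$ and on which this differential is invertible. The inverse function theorem gives
$$\Gamma^{-1}(\boldsymbol\xi^*+\delta\mathbf 1)=\frac{\delta\,\mathbf c}{2(1-r)\bar k}+O(\delta^2).$$
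For small $\delta>0$, all these times are positive. Thus a whole neighbourhood $U$ of $e^\delta\mathbf z^*$ can be steered to $\mathbf z^*$ in a time less than $\eta/2$.

Exponentials with distinct rates are linearly independent. There is therefore a bounded function $q$ with
$$2k_i\int_0^{\eta/2}ds\,q(s)\,e^{-2k_i(\eta/2-s)}=1,\qquad i=1,\dots,d .$$
For small $\delta$, the temperature $T_f[1+(e^\delta-1)q]$ is admissible, and it carries the fixed trap from $\mathbf z^*$ to $e^\delta\mathbf z^*$. By continuity, it carries a neighbourhood of $\mathbf z^*$ into $U$, as required. ∎

The last construction works for either sign of $\delta$, uniformly over equilibrium temperatures between $1$ and $T_f$. Chaining finitely many such steps shows that fixed-trap connections exist.

## Appendix B The almost degenerate fixed trap

Let $T_{\max}<\infty$, set $T=1$ at negative times, and define
$$\mu_n(t)=\int_0^\infty ds\,s^ne^{-2s}\,[T(t-s)-T_f],\qquad 0\le n<m .$$
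Equation (6) can be written as $\varphi(k)-T_f=2k\int_0^\infty ds\,e^{-2ks}[T(t-s)-T_f]$. The $\mu_n$ are thus related to the first $m$ Taylor coefficients of $\varphi-T_f$ by an invertible triangular matrix, and (7) states that they all vanish.

They obey the controllable linear system
$$\dot\mu_0=-2\mu_0+T-T_f,\qquad\dot\mu_n=-2\mu_n+n\mu_{n-1},$$
whose origin can be reached by small steps between steady states, as in Appendix A.

We use a classical theorem on controllable linear systems of order $m$, with real eigenvalues and one input confined to a bounded interval [16, Ch. III]. If the target is reachable, a time-optimal control exists. Every such control takes only the two extreme values, with at most $m-1$ switchings.

For an optimal control, the step function $s\mapsto T(t^{(m)}-s)-T_f$ therefore has at most $m$ jumps, counting the one at $s=t^{(m)}$. It is orthogonal, with weight $e^{-2s}$, to all polynomials of degree less than $m$, so it changes sign at least $m$ times. Hence it has exactly $m$ jumps, at $0<s_1<\dots<s_m=t^{(m)}$, and there are exactly $m$ bangs.

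The derivative $\partial\mu_n/\partial s_j$ equals $s_j^n$ times a nonzero factor that depends only on $j$. The Jacobian is thus a nonzero multiple of a Vandermonde determinant, which gives the coordinates used in Sec. 5.3. Finally, an optimal control for $m+1$ has too many bangs to be optimal for $m$, so $t^{(m)}<t^{(m+1)}$.

## Appendix C Cooling at bounded angular velocity

We prove part (c) of Theorem 3. The lower bound follows from (10).

For the upper bound, take $T\equiv T_{\min}$. Then $\zeta$ in Eq. (19) decreases and crosses $T_f$ at $t^{(1)}$. For small $\mathbf p\in\mathbf 1^\perp$, consider
$$\mathbf b(s)=\frac{T_{\min}}{\zeta(s)}\,\mathbf a+\mathbf p .$$
On bounded time intervals, $T_{\min}/\zeta$ is bounded away from one. Thus $\mathbf b$ lies in the relative interior of the convex hull of the permutations of $\mathbf a$, and is a convex combination of them with weights continuous in $(s,\mathbf p)$. Equation (19) gives
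$$\mathbf y(s)=-\zeta(s)\mathbf a-w(s)\mathbf p,\qquad w(s)=2\int_0^sds'\,\zeta(s')e^{-2(s-s')}.$$
For small $\mathbf p$, the gaps between the $y_i$ are bounded below.

Measure the final error $\mathbf z(t)-\mathbf z^*$ by its mean component and by $\epsilon^{-1}$ times its projection on $\mathbf 1^\perp$. As $\epsilon\to0$, this pair tends to
$$F(t,\mathbf p)=\big(\zeta(t)-T_f,\ [T_f-\zeta(t)]\mathbf a-w(t)\mathbf p\big).$$
The map $F$ has a nondegenerate zero at $(t^{(1)},\mathbf 0)$. Fix a small closed ball $\mathcal B$ around this zero.

For $(t,\mathbf p)\in\mathcal B$, divide $[0,t]$ into $n$ equal cells. In each cell, let $Q$ follow a fixed Lipschitz loop in $SO(d)$, based at $I$, that visits a signed version of every permutation matrix. It spends a fraction $1/n$ of the cell in transit. For the rest of the cell it stops at the permutations, for times proportional to their weights at the start of the cell.

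As $n\to\infty$, the primitive of the diagonal of $Q^{\mathsf T}AQ$ tends to that of $\mathbf b$, uniformly in time and on $\mathcal B$. The corresponding $\mathbf y$ therefore converges uniformly too.

Fix a large $n$. For all small $\epsilon$, the rescaled error produced by $Q$ is continuous on $\mathcal B$ and uniformly close to $F$. By the invariance of the Brouwer degree, it has a zero, which is a reduced connection. Its gaps are bounded below by a constant times $\epsilon$, and $\|\dot Q\|$ is bounded independently of $\epsilon$. Section 5.2 then gives an exact connection with $\|W\|\le C$. Its duration satisfies $\zeta(t)-T_f=O(\epsilon)$, and so tends to $t^{(1)}$. ∎
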